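# Sign consistency of the ridle with arbitrary mandatory covariates: sharp conditions and the exact minimax threshold for Gaussian optional predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The ridle of Zhai, Hsu and Daye places a ridge penalty on mandatory covariates and a lasso penalty on optional ones. Its sign consistency theory assumes a fixed number of predictors and a nonsingular limiting Gram matrix.

**Methods:** We treat the ridle as a lasso with a general weight matrix. The mandatory covariates may be collinear and may outnumber the $n$ observations.

**Results:** For $p$ Gaussian optional predictors with independent innovations and any covariance across subjects, we give sufficient and necessary conditions for sign consistency whose constants match. Now let the optional columns be i.i.d., with at most $s$ relevant, and let the mandatory coefficients lie in a known ball. Under Gaussian errors and a sparsity condition, the weakest signal that any estimator can recover is asymptotically $\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt N$, for an explicit effective sample size $N$. A ridle with a matrix ridge penalty attains this threshold. For independent subjects and slightly stronger sparsity, the ordinary ridle loses at most a factor $3+\frac12\log(n/N)$. Its worst-case loss is asymptotically $\pi^{-1}\log(n/N)$ as $n/N\to\infty$. For fixed designs, we give finite-sample bounds that contain the original consistency theorems.

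**Conclusions:** In this sparse Gaussian model, a suitable ridge penalty is an asymptotically optimal way to adjust for mandatory covariates during selection.

## Background

Genomic regressions often have to adjust for clinical variables, batches or ancestry. These mandatory covariates can be numerous and strongly dependent. Zhai, Hsu and Daye [1] introduced the ridle for such problems. Following Zhao and Yu [2], they showed that its sign consistency is governed by an irrepresentable condition with an offset due to the ridge penalty (Theorems 2 and 3 of [1]). Their dimension is fixed. Their results therefore do not tell how many observations the mandatory covariates cost, how weak a signal can be selected, or whether another method does better.

For the lasso, Wainwright [3] found the sample size threshold $2s\log(p-s)$ under the standard Gaussian design, and Lahiri [4] gave necessary and sufficient conditions for high-dimensional fixed designs. Jia and Yu [5] treated the elastic net. Eliminating a ridge-penalized block leaves a lasso with a weighted loss, as is known from the mixed-model lasso [6] and the lava estimator [7]. For such transformed lassos, Jia and Rohe [8] gave sufficient conditions for sign consistency, and Ćevid, Bühlmann and Meinshausen [9] gave estimation rates. Sharp thresholds are harder because weighting destroys the Wishart structure used in [3]. Chaabouni and Gamarnik [10] recently left this extension open even for two distinct weights. The minimax selection results of Butucea et al. [11] for the sequence model, and of Ndaoud and Tsybakov [12] for regression, have no dense nuisance component.

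In this article, we prove a sharp criterion for every weight matrix when the optional predictors are Gaussian (Theorem 1). For sparse signals, i.i.d. optional columns and Gaussian errors, we then find the exact threshold over all estimators (Theorem 2). For independent subjects, we also find the worst-case cost of using a single ridge parameter (Theorem 3). Theorem 4 returns to the fixed designs of [1].

The "Methods" section states these results, and the "Results" section evaluates them on three designs. Limitations are given in the "Discussion" section. Proofs are in Additional file 1.

## Methods

### The ridle

Let
$$y=X_{\mathcal O}\beta+X_{\mathcal M}\gamma+\epsilon,$$
with $p$ optional columns $x_j$ and a deterministic $n\times m$ mandatory matrix $X_{\mathcal M}$. For $\lambda_1>0$ and $\lambda_2\ge0$, the ordinary ridle minimizes
$$\|y-X_{\mathcal O}b-X_{\mathcal M}c\|^2+\lambda_1\|b\|_1+\lambda_2\|c\|^2 .$$
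The *matrix ridle* replaces the last term by $c^TV^+c$, where $V\succeq0$ and $c\in\operatorname{range}(V)$. Minimizing over $c$ leaves
$$\min_b\ (y-X_{\mathcal O}b)^TW(y-X_{\mathcal O}b)+\lambda_1\|b\|_1,\qquad W=W_V=(I+X_{\mathcal M}VX_{\mathcal M}^T)^{-1}.\tag{1}$$
The ordinary ridle has $V=I/\lambda_2$. For $\lambda_2=0$, the $\mathcal M$-unpenalized lasso, $W$ projects onto the orthogonal complement of the mandatory columns.

Write $S$ for the support of $\beta$, $s=|S|$, $\xi=\operatorname{sign}(\beta_S)$, $\lambda=\lambda_1/2$ and $t_k=\sqrt{2\log k}$. The ridle *succeeds* if (1) has a unique minimizer and that minimizer has the signs of $\beta$. It is *sign consistent* if it succeeds with probability tending to one. When $G=X_S^TWX_S$ is invertible, the oracle fit and its residual are
$$\tilde\beta=G^{-1}(X_S^TWy-\lambda\xi),\qquad e=W(y-X_S\tilde\beta).$$

### Theoretical properties

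In Theorems 1–3, $p\to\infty$ and $1\le s\le p/2$. All other quantities may vary with $p$, and tuning parameters are deterministic. Matrix norms are operator norms unless marked otherwise. Where stated, we use the error assumption of [1]:

**(E)** The $\epsilon_i/\sigma$ are i.i.d. from a fixed law with mean 0 and variance 1.

#### Variable selection consistency in any dimension

Suppose that
$$X_S=\Omega^{1/2}Z,\qquad X_{S^c}=X_SD^T+X_{\mathcal M}F^T+\Omega^{1/2}Z'.\tag{2}$$
Here $Z$ and $Z'$ have i.i.d. standard normal entries, and $Z,Z',\epsilon$ are independent. The $n\times n$ covariance $\Omega\neq0$ and the deterministic matrices $D,F$ are arbitrary. Irrelevant predictors may thus be correlated with both the relevant and the mandatory ones.

Put $A=\Omega^{1/2}W\Omega^{1/2}$ and $h=\Omega^{1/2}W(X_{\mathcal M}\gamma+\epsilon)$. If $\operatorname{rank}A>s$, there is a unique $\kappa>0$ such that
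$$L=A(A+\kappa I)^{-1}\quad\text{satisfies}\quad\operatorname{tr}L=s.\tag{3}$$
Define
$$q=\operatorname{tr}L^2,\qquad \mu=\frac{\lambda}{\kappa s},\qquad \nu=\frac{\|(I-L)h\|}{\kappa s},\qquad \tau^2=\nu^2+\frac{\mu^2q}{s}.$$
We interpret $\mu$ as the effective threshold and $\tau$ as the effective noise level.

Let $\delta=D\xi+FX_{\mathcal M}^Te/\lambda$, with absolute entries ordered as $\delta_{(1)}\ge\delta_{(2)}\ge\cdots$. Let $b_1\le\dots\le b_s$ be the ordered $|\beta_j|$, $j\in S$. Set
$$\rho=\max\left\{\max_{k\le p-s}\Big(\delta_{(k)}+\frac{\tau t_k}{\mu}\Big),\ \max_{k\le s}\frac{\mu+\tau t_k}{b_k}\right\}.$$
Both of our conditions include the requirement
$$\operatorname{rank}A>s\ \text{ eventually},\qquad \|L\|^2\log p=o(s).\tag{4}$$

*Sufficient condition:* (4) holds, and $\Pr(\rho\le1-\eta)\to1$ for some $\eta>0$.

*Necessary condition:* (4) holds, and $\Pr(\rho\le1+\eta)\to1$ for every $\eta>0$.

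**Theorem 1.** *Assume (2). Let $W\succeq0$ be any deterministic matrix, and let $\epsilon$ have any distribution. The estimator (1) is sign consistent if the sufficient condition holds, and only if the necessary condition holds.*

**Remark 1.** For the ordinary ridle, $\delta=D\xi+(2\lambda_2/\lambda_1)F\tilde\gamma$, where $\tilde\gamma$ is the oracle ridge estimate of $\gamma$. This is the counterpart of the vector in conditions (10) and (11) of [1]. Since $t_1=0$, their condition corresponds to the single term $\delta_{(1)}$ of $\rho$. Theorem 1 supplies the remaining terms, with no assumption on $X_{\mathcal M}$, $\gamma$ or the growth of the penalties.

**Remark 2.** Let $D=0$, $F=0$ and $|\beta_j|=a$ on $S$, and put $n_{\rm eff}=s^2/q$. For a given $\nu$, some $\mu$ gives $\rho<1$ exactly when
$$n_{\rm eff}>2s\log(p-s)\quad\text{and}\quad a>\frac{\nu\,(t_{p-s}+t_s)}{\sqrt{1-2s\log(p-s)/n_{\rm eff}}}.\tag{5}$$
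For $A=I$ we have $n_{\rm eff}=n$, and the first inequality is the threshold of [3]. Equation (3) is known from the study of expected random projections [13].

#### Optimality among all estimators

Now take $D=0$ and $F=0$, so that the optional columns are i.i.d. $N(0,\Omega)$. For $R>0$, let
$$\Theta(a)=\{(\beta,\gamma):\ 1\le\|\beta\|_0\le s,\ \ |\beta_j|\ge a\text{ whenever }\beta_j\ne0,\ \ \|\gamma\|\le R\}.$$
Define
$$N=\min\{\operatorname{tr}(\Omega W_V):V\succeq0,\ \operatorname{tr}V\le R^2/\sigma^2\},\qquad a_*=\frac{\sigma(t_p+t_s)}{\sqrt N}.\tag{6}$$
Let $V_*$ be a minimizer, with corresponding matrices $W_*$ and $A_*$.

**Theorem 2.** *Let the optional columns be i.i.d. $N(0,\Omega)$, independent of $\epsilon$. Suppose that $s\|A_*\|\log p=o(N)$, and fix $\eta\in(0,1)$.*

*(i) If (E) holds and $a\ge(1+\eta)a_*$, the matrix ridle with $V=V_*$ and $\lambda_1=(2+\eta)\sigma t_p\sqrt N$ is sign consistent uniformly over $\Theta(a)$.*

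*(ii) If $\epsilon\sim N(0,\sigma^2I)$ and $a\le(1-\eta)a_*$, every estimator $\hat S$ of the support satisfies $\inf_{\Theta(a)}\Pr(\hat S=S)\to0$.*

**Remark 3.** Let $\Omega=I$ and $X_{\mathcal M}\ne0$, and let $d_1^2,\dots,d_n^2$ be the eigenvalues of $X_{\mathcal M}X_{\mathcal M}^T$. Choose $c>0$ to solve $\sum_{d_i>c}(d_i/c-1)/d_i^2=R^2/\sigma^2$. Then $W_*$ has eigenvalues $\min(1,c/d_i)$ in the same eigenbasis, and
$$N=\sum_{i=1}^n\min(1,c/d_i).\tag{7}$$
The sparsity assumption holds whenever $s\log p=o(N)$. The matrix $I-W_*$ is Pinsker's filter [14], and $\sigma^2(n-N)$ is his linear minimax risk for estimating $X_{\mathcal M}\gamma$. Thus the mandatory covariates cost one observation for each $\sigma^2$ of that risk. The capping of singular values also resembles the Trim transform of [9].

#### The cost of a single ridge parameter

Let $\Lambda=\log(n/N)$, and let $\chi$ be the larger root of $\pi x-\log x=6+\Lambda$. Then $\chi\le3+\Lambda/2$, and $\chi\sim\Lambda/\pi$ as $\Lambda\to\infty$.

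**Theorem 3.** *Let the optional columns be i.i.d. $N(0,I)$, independent of $\epsilon$. Assume (E) and $X_{\mathcal M}\neq0$, and fix $\eta\in(0,1)$.*

*(i) If $\chi s\log p=o(N)$ and $a\ge(1+\eta)\chi a_*$, some $(\lambda_1,\lambda_2)$ makes the ordinary ridle sign consistent uniformly over $\Theta(a)$.*

*(ii) Let $k$ be an integer with $s\log p=o(k)$ and $k=o(n)$. Take $d_i=\max(1,i/k)$ and $R^2=\sigma^2\sum_i(d_i-1)/d_i^2$. Then $\Lambda\to\infty$ and $\chi s\log p=o(N)$. If $a\le(1-\eta)\chi a_*$, no $(\lambda_1,\lambda_2)$ gives uniform sign consistency over $\Theta(a)$.*

#### Fixed designs

Let $X_{\mathcal O}$ be deterministic, and consider the ordinary ridle with $G$ invertible. Define
$$D_j=x_j^TWX_SG^{-1},\qquad \phi_j=W(x_j-X_SD_j^T)\qquad(j\notin S).$$
For $j\in S$, let $\phi_j$ be the corresponding column of $WX_SG^{-1}$. The margins are
$$\Delta_j=\begin{cases}|\beta_j|-\lambda\xi_j(G^{-1}\xi)_j+\xi_j\phi_j^TX_{\mathcal M}\gamma,&j\in S,\\ \lambda-|\lambda D_j\xi+\phi_j^TX_{\mathcal M}\gamma|,&j\notin S.\end{cases}$$

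**Theorem 4.** *(i) Assume (E), and let $t>0$. If $\Delta_j>\sigma t\|\phi_j\|$ for all $j$, the ridle fails with probability at most $p/t^2$, or at most $2pe^{-t^2/2}$ for Gaussian errors. If $\Delta_j\le0$ and $\phi_j\ne0$ for some $j$, it fails with probability at least $(E|\epsilon_1|)^2/(32\sigma^2)$.*

*(ii) Let the errors be Gaussian, $p\ge2$ and $\eta\in(0,1)$. Take $\lambda_2=2\sigma^2\log p/R^2$ and $g=\max_jx_j^TWx_j$. Suppose that*
$$\max_{j\notin S}|D_j\xi|\le1-\eta,\qquad \|G^{-1}\|_{\infty\to\infty}\le \frac Kg,\qquad \min_{j\in S}|\beta_j|\ge\frac{4K}{\eta}\,\frac{\sigma t_p}{\sqrt g}.$$
*Then the ridle with $\lambda_1=4\sigma t_p\sqrt g/\eta$ succeeds with probability at least $1-2/p$ for every $\|\gamma\|\le R$.*

*(iii) With the errors, $\eta$ and $g$ as in (ii), consider any design with $g>0$. If $a\le(1-\eta)\sigma t_p/\sqrt g$, every estimator satisfies*
$$\inf_{\Theta(a)}\Pr(\hat S=S)\le p^{-\eta}+\frac{2}{\eta^2\log p}.$$

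**Remark 4.** For $j\notin S$, the number $1-\Delta_j/\lambda$ is the $j$th entry on the left of conditions (10) and (11) of [1]. Under the hypotheses of Theorem 2 of [1], we have $\Delta_j\ge\eta\lambda$ and $\|\phi_j\|=O(\sqrt n)$ off $S$. On $S$, we have $\Delta_j\to|\beta_j|$ and $\|\phi_j\|=O(n^{-1/2})$. Part (i) therefore contains both consistency theorems of [1].

Part (i) uses the standard argument of [2, 3]. Parts (ii) and (iii) add that the ridle is minimax up to a constant on each design where the two matrix conditions hold for all admissible signed supports, with fixed $K$ and $\eta$. A related use of ridge regression for inference on one coefficient appears in [15].

## Results

In each example, $D=0$ and $F=0$.

### Example 1 (Many mandatory covariates)

Let $\Omega=I$ and $X_{\mathcal M}^TX_{\mathcal M}=nI_m$. By Remark 3, the optimal matrix ridle is the ordinary ridle with $\lambda_2=m\sigma^2/R^2$, and
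$$N=n-m+\frac{m}{1+nR^2/(m\sigma^2)}.$$
The $\mathcal M$-unpenalized lasso retains only $n-m$ observations. For $m=n$ and $R=\sigma$ it selects nothing, whereas $N=n/2$.

### Example 2 (Optional predictors that load on mandatory ones)

Keep $X_{\mathcal M}^TX_{\mathcal M}=nI_m$, and let $\Omega=I+X_{\mathcal M}X_{\mathcal M}^T/m$. Assume $m+\log p=o(s)$ and $s=o(n)$. The matrix $A$ has $n-m$ eigenvalues equal to 1 and $m$ equal to $(1+n/m)\lambda_2/(n+\lambda_2)$. Hence $\kappa\sim n/s$.

If $\lambda_2\le m$, then $n_{\rm eff}\sim n$. If $\lambda_2\ge n$, then $q\sim m+s^2/n$, and the first inequality in (5) becomes, to first order,
$$2\log p\,\Big(\frac ms+\frac sn\Big)<1 .$$
When the mandatory coefficients are shrunk this heavily, selection can fail because the signal is too sparse.

### Example 3 (Observations of unequal quality)

Take no mandatory covariates, $\Omega=I$, independent errors with variances $\sigma_i^2$, and $W=\operatorname{diag}(\sigma_i^{-2})$. This is the informed lasso of [10]. Theorem 1 applies to every variance profile, with
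$$L=\operatorname{diag}\big((1+\kappa\sigma_i^2)^{-1}\big),\qquad \nu=\|L\epsilon\|/s .$$
By Cauchy–Schwarz, $n_{\rm eff}\le n$, with equality only for equal variances. Inverse-variance weighting therefore tightens the sample size requirement in (5).

## Discussion

The sharp constants in Theorems 1–3 require Gaussian optional predictors. For fixed designs, we prove optimality only up to a constant. The two minimax problems differ, since in Theorem 4 the least favorable $\gamma$ may depend on the optional design.

Theorem 1 does not decide the boundary case $\rho\to1$. When $F\ne0$, its criterion involves the oracle residual. The optimal penalties depend on $R$, $\sigma$ and $\Omega$, and we have not analyzed cross-validation.

## Conclusions

Under model (2), sign consistency of the ridle is characterized, up to the boundary case, for every mandatory design and all penalty levels. Under the assumptions of Theorem 2 with Gaussian errors, a matrix ridle reaches the best signal threshold available to any estimator.

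## Additional file 1: Proofs

We use three standard Gaussian facts; see [16] for the techniques.

- **(G1)** If $Y$ is standard Gaussian with $k$ columns and $C\succeq0$, then $\|Y^TCY-(\operatorname{tr}C)I\|=O_P(\sqrt{k\operatorname{tr}C^2}+k\|C\|)$. This follows from Bernstein's inequality and a $1/4$-net.
- **(G2)** For a $k\times s$ standard Gaussian matrix with $k\le\lceil s/2\rceil$, the smallest singular value satisfies $s/\sigma_{\min}^2=O_P(1)$.
- **(G3)** The maximum of $k$ independent standard normals is $t_k+O_P(1)$, uniformly in $k$. The same holds for each fixed upper order statistic.

### Preliminary lemmas

**Lemma 1.** *Success implies that $G$ is invertible, that $\min_{j\in S}\xi_j\tilde\beta_j>0$, and that $\max_{j\notin S}|x_j^Te|\le\lambda$. These conditions, with the last inequality strict, imply success.*

*Proof.* Along a null vector of $G$, the loss is constant and the penalty is locally linear. A unique minimizer with support $S$ therefore forces $G$ to be invertible. The inequalities are the Karush–Kuhn–Tucker conditions. For the converse, all minimizers share the same $W^{1/2}X_{\mathcal O}b$. Strict inequality confines them to $S$, where the loss is strictly convex. ∎

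**Lemma 2.** *Let $c_1\ge\dots\ge c_K$ with $K\le p$, and let $v\ge0$. Let the $\zeta_i$ be i.i.d. standard normal, independent of these quantities. Then*
$$\max_i(c_i+v\zeta_i)=\max_i(c_i+vt_i)+o_P(vt_p).$$
*The same holds with $|\zeta_i|$ in place of $\zeta_i$.*

*Proof.* The probability that $|\zeta_i|>t_i+\sqrt{t_p}$ for some $i$ is at most $2(1+\log p)e^{-t_p/2}\to0$. This gives the upper bound. If $k$ maximizes $c_k+vt_k$, the left side is at least $c_k+v\max_{i\le k}\zeta_i$, and (G3) gives the lower bound. ∎

The next lemma replaces the Wishart calculation of [3]. It shows that the relevant predictors absorb the large eigenvalues of $A$.

**Lemma 3.** *Let $A=\operatorname{diag}(\alpha_i)\succ0$, $\kappa=1$ and $q=o(s)$. Let $Y$ be standard Gaussian with $s-1$ columns, and put $U=Y/\sqrt s$. Define the linear maps*
$$v(x)=(U^TAU)^{-1}U^Tx,\qquad r(x)=x-AUv(x).$$
*If $x$ is independent of $Y$ and $\tilde x=(I-L)x$, then*
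$$\|r(x)-\tilde x\|+\|v(x)-U^T\tilde x\|=o_P(\|\tilde x\|).$$
*If $z$ is standard Gaussian and independent of $Y$, then $z^Tr(Az)=s(1+o_P(1))$.*

*Proof.* Write $L=\operatorname{diag}(\ell_i)$ and $\theta=(q/s)^{1/4}\to0$. Split the rows into $H=\{i:\ell_i>\theta\}$ and its complement $J$. Terms involving empty blocks are omitted.

We have $|H|\le\theta^2s$ and $\sum_H\ell_i\le\theta^3s$. Since $\alpha_i=\ell_i/(1-\ell_i)$, eventually
$$\|A_J\|\le2\theta,\qquad \operatorname{tr}A_J^2\le4q,\qquad \operatorname{tr}A_J=s(1+o(1)).$$
By (G1), $K=U_J^TA_JU_J=I+o_P(1)$ in operator norm. If $H$ is nonempty, then $s\ge\theta^{-2}$, and (G1) also gives $U_HU_H^T=I+o_P(1)$.

Write $r=r(x)$ and $v=v(x)$. The equations $U^Tr=0$ and $r_J=x_J-A_JU_Jv$ give
$$Kv=U_H^Tr_H+U_J^Tx_J.\tag{8}$$
Multiply $r_H=x_H-A_HU_Hv$ by $I-L_H$, use $(I-L)A=L$, and substitute (8). This yields
$$\big[I+L_H(U_HK^{-1}U_H^T-I)\big]r_H=\tilde x_H-L_HU_HK^{-1}U_J^Tx_J .$$
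The bracket is $I+o_P(1)$. The vector $K^{-1}U_J^Tx_J$ is independent of $U_H$ and has norm $O_P(\|x_J\|)$. The last term is therefore $O_P(\theta\|x_J\|)$. Also $\|x_J-\tilde x_J\|\le\theta\|x_J\|$ and $\|x_J\|\le2\|\tilde x\|$.

It follows that $r_H=\tilde x_H+o_P(\|\tilde x\|)$. Any vector $f$ independent of $U$ has $\|U^Tf\|=O_P(\|f\|)$, so (8) gives $v=U^T\tilde x+o_P(\|\tilde x\|)$. Finally,
$$\|r_J-x_J\|^2\le2\theta\,v^TKv=o_P(\|\tilde x\|^2).$$
This proves the first claim.

For $x=Az$ we have $\|\tilde x\|=\|Lz\|=O_P(\sqrt q)$. Hence
$$z^Tr=z_H^Tr_H+z_J^TA_Jz_J-(U_J^TA_Jz_J)^Tv=\operatorname{tr}A_J+O_P(\theta\sqrt{sq}+\sqrt q+q),$$
which is $s(1+o_P(1))$. ∎

### Proof of Theorem 1

Since $h\in\operatorname{range}(A)$, we may rotate and restrict to that range. Thus $A=\operatorname{diag}(\alpha_1\ge\alpha_2\ge\cdots)\succ0$. Put $u=\tilde\beta-\beta_S$ and $r=\Omega^{1/2}e$. Then
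$$G=Z^TAZ,\qquad r=h-AZu,\qquad Z^Tr=\lambda\xi .$$
Given $(Z,\epsilon)$, the irrelevant predictors satisfy
$$x_j^Te=\lambda\delta_j+\|r\|\zeta_j,\qquad \zeta_j\text{ i.i.d. }N(0,1).\tag{9}$$

In Steps 1–3 we assume (4) and $q=o(s)$. Dividing $W$ and $\lambda$ by $\kappa$, we take $\kappa=1$, so that $\lambda=s\mu$.

*Step 1: expansion of the oracle fit.* Complete $\xi/\sqrt s$ to an orthogonal matrix $(\xi/\sqrt s,\,Q)$. Set $z=Z\xi/\sqrt s$, $Y=ZQ$ and $u=u_1\xi/\sqrt s+Qu'$. Then $z$ and $Y$ are independent and standard Gaussian, $Y^Tr=0$, and $z^Tr=\lambda\sqrt s$. In the notation of Lemma 3,
$$r=r(h)-u_1r(Az),\qquad \sqrt s\,u'=v(h)-u_1v(Az),\qquad u_1=\frac{z^Tr(h)-\lambda\sqrt s}{z^Tr(Az)} .$$
The vector $r(h)$ is independent of $z$ and has norm $O_P(s\nu)$. Therefore
$$u_1=-\mu\sqrt s\,(1+o_P(1))+O_P(\nu).$$
With $w=(I-L)h+\mu\sqrt s\,Lz$, Lemma 3 now gives, in Euclidean norm,
$$r=w+o_P(s\tau),\qquad u'=Y^Tw/s+o_P(\sqrt s\,\tau).\tag{10}$$
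Given $\epsilon$, we have $E\|w\|^2=s^2\tau^2$, and $\|w\|$ is $\mu\sqrt s\|L\|$-Lipschitz in $z$. The Gaussian Poincaré inequality and (4) yield
$$\|w\|/s=\tau+o_P(\mu/t_p).\tag{11}$$

*Step 2: the two extremes.* Let $\rho_0$ be the first of the two maxima defining $\rho$. After changing the signs of the $\zeta_j$ in (9), $|x_j^Te|$ lies between $\lambda|\delta_j|+\|r\|\zeta_j$ and $\lambda|\delta_j|+\|r\||\zeta_j|$. By Lemma 2, (10) and (11),
$$\max_{j\notin S}|x_j^Te|/\lambda=\rho_0+o_P(1+\tau t_p/\mu).\tag{12}$$

Given $(z,\epsilon)$, the remainder $u'-Y^Tw/s$ has a rotation-invariant law, since it is equivariant under right rotations of $Y$. The rows of $Q$ have norm at most one. Concentration on the sphere and a union bound therefore give
$$\|Q(u'-Y^Tw/s)\|_\infty=O_P(t_p/\sqrt s)\,o_P(\sqrt s\,\tau)=o_P(\tau t_p).$$
Adding an independent standard normal $\zeta_0$, we can write $QY^Tw=\|w\|(\zeta'-\zeta_0\xi/\sqrt s)$. Here $\zeta'\sim N(0,I_s)$ is independent of $(z,\epsilon)$. Thus, uniformly over $j\in S$,
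$$\xi_j\tilde\beta_j=|\beta_j|-\mu+(\|w\|/s)\,\xi_j\zeta'_j+o_P(\mu+\tau t_p).$$
Lemma 2 with $c_k=-b_k$, together with (11), gives
$$\min_{j\in S}\xi_j\tilde\beta_j=\min_{k\le s}(b_k-\mu-\tau t_k)+o_P(\mu+\tau t_p).\tag{13}$$

*Step 3: the transition at $\rho=1$.* We have $\rho_0\ge\tau t_{p-s}/\mu$ and $t_{p-s}\sim t_p$. So the error in (12) is $o_P(1+\rho_0)$, and on $\{\rho_0\le2\}$ the error in (13) is $o_P(\mu)$.

Fix $\eta\in(0,1)$. If $\rho\le1-\eta$, the leading term of (12) is at most $1-\eta$, and that of (13) is at least $\eta\mu$. If $\rho\ge1+\eta$, there are two cases. Either $\rho_0\ge1+\eta$, or $\rho_0\le2$ and the leading term of (13) is at most $-\eta\mu/2$. By Lemma 1,
$$\Pr(\rho\le1-\eta,\ \text{failure})\to0,\qquad \Pr(\rho\ge1+\eta,\ \text{success})\to0.\tag{14}$$

The inequality $\rho\le1$ forces $q/s\le t_{p-s}^{-2}$. The sufficient condition thus implies $q=o(s)$, and (14) proves sufficiency. For necessity, it remains to derive (4) and $q=o(s)$ from sign consistency.

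*Step 4: consistency implies $q=o(s)$.* By Lemma 1, $\operatorname{rank}A\ge s$ eventually. On $\{\|r\|t_p>2\lambda\}$, (9) bounds the conditional probability of success by $\Pr(|\zeta_1|\le t_p/2)^{p/2}\to0$. Hence $\Pr(\|r\|t_p\le2\lambda)\to1$.

Put $B=AZG^{-1}$, so that $r=(h-BZ^Th)+\lambda B\xi$. Replacing $Z$ by $-Z$ preserves the first term and negates the second. It follows that
$$\Pr(\|B\xi\|\,t_p\le2)\to1.\tag{15}$$
By rotation invariance, $\|B\xi\|$ has the law of $\sqrt s\|B\zeta\|/\|\zeta\|$ for an independent $\zeta\sim N(0,I_s)$. Thus $\|B\zeta\|=o_P(1)$. The Paley–Zygmund inequality gives $\Pr(\|B\zeta\|^2\ge\|B\|_F^2/2\mid B)\ge1/12$, so $\|B\|_F=o_P(1)$.

Write $G=G_1+G_2$, where $G_1$ is the contribution of the first $2s$ rows of $Z$ (all rows, if there are fewer). These rows have Frobenius norm $O_P(s)$. By Cauchy–Schwarz,
$$\operatorname{tr}(G^{-1}G_1)\le O_P(s)\|B\|_F=o_P(s).$$
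In particular $\operatorname{rank}A>2s$ eventually, since otherwise this trace equals $s$. For $i>2s$ we have $\ell_i\le1/2$, hence $\alpha_i\le2\kappa\ell_i$. This gives $E\operatorname{tr}G_2\le2\kappa s^2$.

Fix $c,\eta\in(0,1/2)$ and put $k=\lceil cs\rceil$. Consider three subspaces of $\mathbb R^s$.

1. There is a subspace of codimension at most $\operatorname{tr}(G^{-1}G_1)/\eta$ on which $x^TG_1x\le\eta\,x^TGx$. With probability tending to one, this codimension is below $k/2$.
2. There is a subspace of codimension below $k/2$ on which $x^TG_2x\le2\|x\|^2\operatorname{tr}G_2/k$.
3. The first $k$ rows of $Z$ span a subspace of dimension $k$. On it, $x^TG_1x\ge\alpha_k\sigma_{\min}^2\|x\|^2$, where $\sigma_{\min}$ is the smallest singular value of those rows.

With probability tending to one, the three subspaces share a unit vector. Evaluating at that vector gives
$$\frac{\alpha_k}{\kappa}\le\frac{4\eta}{c}\cdot\frac{\operatorname{tr}G_2}{\kappa s^2}\cdot\frac{s}{\sigma_{\min}^2}.$$
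The last two factors are $O_P(1)$, by Markov's inequality and (G2), and they do not involve $\eta$. As $\eta$ is arbitrary, $\alpha_k/\kappa\to0$, so $\ell_k\to0$. Then $q\le k-1+\ell_ks\le cs+o(s)$. As $c$ is arbitrary, $q=o(s)$.

*Step 5: consistency implies (4).* Lemma 3 now applies. The exact identities in Step 1, with $h=0$, give $B\xi=\sqrt s\,r(Az)/z^Tr(Az)$. Hence
$$\|B\xi\|=(1+o_P(1))\frac{\|Lz\|}{\sqrt s}\ge(1+o_P(1))\frac{\|L\|\,|z_1|}{\sqrt s}.$$
Since $z_1$ is standard normal, (15) forces $\|L\|t_p/\sqrt s\to0$. This proves (4), and (14) completes the proof. ∎

### A lemma on weights of large effective rank

**Lemma 4.** *(a) If $s\|A\|\log p=o(\operatorname{tr}A)$, then (4) holds, $q\log p=o(s)$, $\kappa s\sim\operatorname{tr}A$ and $\nu=(1+o(1))\|h\|/\operatorname{tr}A$.*

*(b) Assume (E). If $M\ge E\|h\|^2$ is deterministic and $\sigma^2\|\Omega^{1/2}W\|^2=o(M)$, then $\|h\|^2=E\|h\|^2+o_P(M)$.*

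*Proof.* (a) Eventually $\operatorname{rank}A\ge\operatorname{tr}A/\|A\|>s$. Equation (3) gives $\kappa\ge\operatorname{tr}A/s-\|A\|$. Thus $\|L\|\le\|A\|/\kappa=o(1/\log p)$. Now use $q\le s\|L\|$ and $\kappa s=\operatorname{tr}A(I-L)$.

(b) Put $K=W\Omega W$ and expand $\|h\|^2$ in $\epsilon$. The linear and off-diagonal terms have mean zero and variance $O(\sigma^2\|K\|M)=o(M^2)$. In the diagonal term $\sum_iK_{ii}(\epsilon_i^2-\sigma^2)$, truncate $\epsilon_i^2/\sigma^2$ at a level $C$. The bounded part has variance at most $C^2\sigma^2\|K\|M=o(M^2)$. The centered remainder has mean absolute value at most $2M\,E[\epsilon_1^2/\sigma^2;\ \epsilon_1^2>C\sigma^2]$. Let $C\to\infty$. ∎

### Proof of Theorem 2 and Remark 3

The function $V\mapsto\operatorname{tr}(\Omega W_V)$ is convex. Its gradient is $-\Psi_V$, where $\Psi_V=X_{\mathcal M}^TW_V\Omega W_VX_{\mathcal M}$. A feasible $V_*$ is therefore optimal exactly when
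$$\operatorname{tr}(\Psi_{V_*}V)\le\operatorname{tr}(\Psi_{V_*}V_*)\quad\text{for all feasible }V.\tag{16}$$

For Remark 3, give $V_*$ the eigenvalue $(d_i/c-1)/d_i^2$ on each right singular vector with $d_i>c$, and zero elsewhere. Then $\operatorname{tr}V_*=R^2/\sigma^2$. Also $\Psi_{V_*}\preceq c^2I$, with equality on the range of $V_*$. Hence (16) holds, and (7) follows.

*(i)* For $\|\gamma\|\le R$, take $V=\gamma\gamma^T/\sigma^2$ in (16). This gives
$$E\|h\|^2=\gamma^T\Psi_{V_*}\gamma+\sigma^2\operatorname{tr}(W_*\Omega W_*)\le\sigma^2\operatorname{tr}\big[W_*\Omega W_*(X_{\mathcal M}V_*X_{\mathcal M}^T+I)\big]=\sigma^2N.\tag{17}$$
Moreover $\operatorname{tr}A_*=N$ and $\|\Omega^{1/2}W_*\|^2\le\|A_*\|=o(N)$. Along any sequence of parameters in $\Theta(a)$, Lemma 4 gives
$$\mu\sim(1+\eta/2)\,\sigma t_p/\sqrt N,\qquad \tau\le(1+o_P(1))\,\sigma/\sqrt N .$$
Therefore
$$\rho\le\max\Big\{\frac1{1+\eta/2},\ \frac{1+\eta/2}{1+\eta}\Big\}+o_P(1),$$
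and Theorem 1 applies. The sequence was arbitrary, so the convergence is uniform.

*(ii)* We combine a Gaussian prior, as in [14], with single-variable swaps, as in [17]. Since the classes $\Theta(a)$ are nested, we may take $a=(1-\eta)a_*$.

Draw $S$ uniformly among sets of size $s$ and set $\beta=a\mathbf 1_S$. Independently, draw $\gamma\sim N(0,(1-\eta)\sigma^2V_*)$. Markov's inequality gives $\Pr(\|\gamma\|\le R)\ge\eta$. It is therefore enough to show that the probability of recovering $S$ under this prior tends to zero.

The vector $X_{\mathcal M}\gamma+\epsilon$ is Gaussian with covariance $(1-\eta)\sigma^2W_*^{-1}+\eta\sigma^2I$. Removing an independent noise component with covariance $\eta\sigma^2I$ can only help the best estimator. After whitening, we observe the vectors $v_1,\dots,v_p$ and
$$y'=\sum_{i\in S}v_i+\epsilon',\qquad \epsilon'\sim N(0,I).$$
The $v_i$ are i.i.d. $N(0,C)$, with $C=a^2W_*^{1/2}\Omega W_*^{1/2}/((1-\eta)\sigma^2)$. Thus
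$$\omega^2:=\operatorname{tr}C=(1-\eta)(t_p+t_s)^2,\qquad \|C\|=\omega^2\|A_*\|/N\to0 .$$

Given $(S,\epsilon')$, decompose
$$v_i=\zeta_i\,\frac{C\epsilon'}{\|C^{1/2}\epsilon'\|}+v_i'.$$
The $\zeta_i$ are i.i.d. standard normal. The $v_i'$ are independent of them and of each other, are orthogonal to $\epsilon'$, and are centered Gaussian with covariance at most $C$. The vector multiplying $\zeta_i$ has norm at most $\|C\|^{1/2}$. Also $\|C^{1/2}\epsilon'\|=\omega+o_P(1)$.

Fix an integer $K$. Let $j$ minimize $\zeta_i$ over $S$, and let $k$ index one of the $K$ largest $\zeta_i$ outside $S$. By (G3), $\zeta_k-\zeta_j=t_p+t_s+O_P(1)$. These indices are independent of the $v_i'$, so $\|v_k-v_j\|\le\sqrt2\,\omega+o_P(t_p)$. The log-likelihood ratio of $(S\setminus\{j\})\cup\{k\}$ against $S$ is
$$\langle\epsilon',v_k-v_j\rangle-\tfrac12\|v_k-v_j\|^2\ \ge\ \omega(t_p+t_s)-\omega^2-o_P(t_p^2).$$
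This is positive with probability tending to one.

The true support thus has $K$ rivals of larger likelihood, and its posterior probability is below $1/K$, with probability tending to one. Any estimator is then correct with probability at most $1/K+o(1)$. Let $K\to\infty$. ∎

### Proof of Theorem 3

*(i)* Put $x_i=d_i/c$, and define
$$f(t)=\sum_i\frac{2t}{t^2+x_i^2},\qquad \bar f=\max_{t\ge2}f(t)\le n .$$
For all $x\ge0$,
$$\pi\min(1,1/x)\le\frac{20}{4+x^2}+\int_2^\infty\frac{2\,dt}{t^2+x^2}.$$
For $x\le1$, the first term on the right is at least 4. For $x\ge1$, the integral over $(0,\infty)$ equals $\pi/x$, and the part over $(0,2)$ is at most $4/x^2\le20/(4+x^2)$.

Summing over $i$ and using $f(t)\le\min(\bar f,2n/t)$, we obtain
$$\pi N\le5f(2)+\int_2^\infty f(t)\frac{dt}t\le\bar f\,\big(6+\log(n/\bar f)\big).$$
So $x=N/\bar f$ satisfies $\pi x-\log x\le6+\Lambda$, and $\bar f\ge N/\chi$.

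Let $t$ attain $\bar f$, and take $\lambda_2=c^2t^2$. Rescaling $\lambda_1$ lets us replace $W$ by $W'=(2/t)W$. Its eigenvalues satisfy $2t/(t^2+x_i^2)\le\min(1,1/x_i)$. Hence $W'^2\preceq W_*^2$, and the bound (17) holds for $W'$. Since $\operatorname{tr}W'\ge N/\chi$ and $\|W'\|\le1$, Lemma 4 gives $\nu\le(1+o_P(1))\chi\sigma/\sqrt N$. Choose $\lambda_1$ so that $\mu\sim(1+\eta/2)\chi\sigma t_p/\sqrt N$, and conclude as in Theorem 2(i).

*(ii)* Here $c=1$, $N\sim k\log(n/k)$, $R^2\sim\sigma^2N$ and $\Lambda\sim\log(n/k)$. Thus $\chi\sim N/(\pi k)$, which gives the first two assertions.

If $\lambda_2=0$, then $W=0$ and the ridle fails. Otherwise write $\lambda_2=t^2$ and $w_i=t^2/(t^2+d_i^2)$. Uniformly in $t>0$,
$$\operatorname{tr}W\le(\pi+o(1))\,k\max_id_iw_i.\tag{18}$$
We check three ranges of $t$.

- For $t\le1$, we have $\operatorname{tr}W\le kw_1+kt^2\le3kw_1$.
- For $1\le t\le n/k$, we have $\operatorname{tr}W\le\pi kt/2$. Some $d_i$ lies within $1/k$ of $t$, and it gives $d_iw_i=(1-o(1))t/2$.
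- For $t\ge n/k$, we have $\operatorname{tr}W\le n$ and $d_nw_n\ge n/(2k)$.

Take $\gamma$ of norm $R$ along a right singular vector that maximizes $d_iw_i$, and take $s$ coefficients equal to $a$. The largest eigenvalue of $W$ has multiplicity at least $k$. Both parts of Lemma 4 therefore apply, with $M=E\|h\|^2\ge R^2\max_i(d_iw_i)^2$. By (18),
$$\nu\ge(1-o_P(1))\frac{R}{\pi k}=(1-o_P(1))\frac{\chi\sigma}{\sqrt N}.$$
By Theorem 1, consistency requires $\tau t_p\le(1+o_P(1))\mu$ and $\mu+\tau t_s\le(1+o_P(1))a$. Since $\tau\ge\nu$, these force $a\ge(1-o(1))\chi a_*$. ∎

### Proof of Theorem 4

*(i)* Direct substitution gives
$$\xi_j\tilde\beta_j=\Delta_j+\xi_j\phi_j^T\epsilon\quad(j\in S),\qquad x_j^Te=\lambda D_j\xi+\phi_j^T(X_{\mathcal M}\gamma+\epsilon)\quad(j\notin S).$$
The upper bounds follow from Lemma 1, a union bound, and Chebyshev's inequality or the Gaussian tail bound.

For the lower bound, let $T=\phi_j^T\epsilon/\|\phi_j\|$. Symmetrization, Jensen's inequality and Khintchine's inequality with constant $2^{-1/2}$ give $E|T|\ge E|\epsilon_1|/(2\sqrt2)$. Since $ET=0$, Cauchy–Schwarz shows that $\Pr(T>0)$ and $\Pr(T<0)$ are both at least $(E|T|/2)^2/\sigma^2$. If $\Delta_j\le0$, one of these two events implies failure.

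*(ii)* We have $\phi^TW^{-1}\phi=\|\phi\|^2+\|X_{\mathcal M}^T\phi\|^2/\lambda_2$. With $t=\sqrt2\,t_p$, Cauchy–Schwarz gives
$$|\phi^TX_{\mathcal M}\gamma|+\sigma t\|\phi\|\le\sqrt3\,\sigma t_p\,(\phi^TW^{-1}\phi)^{1/2}.$$
For $j\notin S$, we have $\phi_j^TW^{-1}\phi_j\le g$, so
$$\Delta_j-\sigma t\|\phi_j\|\ge(2-\sqrt3)\,\sigma t_p\sqrt g>0 .$$
For $j\in S$, we have $\phi_j^TW^{-1}\phi_j=(G^{-1})_{jj}\in[1/g,K/g]$. In particular $K\ge1$, and
$$\Delta_j-\sigma t\|\phi_j\|\ge\big(2K/\eta-\sqrt{3K}\big)\,\sigma t_p/\sqrt g>0 .$$
Now apply (i).

*(iii)* For each $j$, let $\gamma_j$ minimize $\|ax_j+X_{\mathcal M}c\|^2+\lambda_2\|c\|^2$. The minimum equals $a^2x_j^TWx_j\le(1-\eta)^2\sigma^2t_p^2$. Hence $\|\gamma_j\|\le R$, and the parameter with $\beta=a\mathbf 1_{\{j\}}$ and $\gamma=\gamma_j$ belongs to $\Theta(a)$.

Let $P_j$ be the law of $y$ under this parameter, and let $P_0=N(0,\sigma^2I)$. Under $P_j$, the variable $\log(dP_j/dP_0)$ is $N(x^2/2,x^2)$ for some $x\le(1-\eta)t_p$. By Chebyshev's inequality, it exceeds $(1-\eta)\log p$ with probability at most $2/(\eta^2\log p)$. Therefore
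$$P_j(\hat S=\{j\})\le p^{1-\eta}P_0(\hat S=\{j\})+\frac{2}{\eta^2\log p}.$$
Averaging over $j$ completes the proof. ∎
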